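# The Minimax Rate of Gossip Estimation of U-Statistics with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip algorithms such as GoSta estimate a $U$-statistic over a network while storing only a few observations per node. Existing guarantees bound the error of particular algorithms in terms of the number of nodes $n$, the inverse spectral gap $R$ and the number of iterations $t$. This paper determines, up to logarithmic factors, the best guarantee that any algorithm can offer in these parameters for a black-box kernel. For $R\log n\lesssim t\lesssim n^{3/2}R^{1/2}$, the minimax mean squared error is successively $R/(nt)$, $nR^2/t^3$ and $\sqrt{R/n}\,/t$. In the last regime, the root mean squared error depends on the spectral gap only through its fourth root. The lower bound holds for adaptive algorithms that know the network and share numerical values for free. The upper bound uses seven observations per node. On nearly regular graphs, we obtain the rate up to a constant factor.

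## 1 Introduction

Sensor and peer-to-peer networks often have to evaluate a statistic of their data without a coordinator and with little storage at each node. Gossip algorithms meet these constraints by letting one random pair of neighbors communicate at a time. For the sample mean they converge exponentially fast, on a time scale $R$ equal to the inverse spectral gap [3]. Averages over pairs of observations, or $U$-statistics, are harder, because two observations must meet before the kernel can be evaluated on them. For this task Colin, Bellet, Salmon and Clémençon [1] introduced GoSta, whose synchronous version has bias $O(R/t)$ after $t$ iterations. Its variance has since been bounded in [2]. These results leave open how small the error of an arbitrary algorithm with the same resources can be.

In this paper, we answer this question. Over networks with $n$ nodes and inverse gap at most $R$, and for $R\log n\lesssim t\lesssim n^{3/2}R^{1/2}$, the minimax mean squared error is, up to logarithmic factors,

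$$
\psi(n,R,t)=
\begin{cases}
R/(nt) & \text{if } t\le n\sqrt R,\\[2pt]
nR^2/t^3 & \text{if } n\sqrt R\le t\le (nR)^{3/4},\\[2pt]
\sqrt{R/n}\,/t & \text{if } t\ge (nR)^{3/4}.
\end{cases}
\tag{1}
$$

The range starts within a logarithm of the time at which the bound of [1] becomes informative. It ends when the root mean squared error reaches $1/n$, which is the size of the difference between the two usual normalizations of a $U$-statistic.

The lower bound comes from two networks in which many activations only bring together observations that have already met, or that represent a small part of the sample. The upper bound shows that no network is substantially worse than these two. By comparison, synchronous GoSta has mean squared error at least of order $R^2/t^2$ on every network with inverse gap $R$.

Section 2 sets out the model and Section 3 reviews earlier work. Section 4 presents the lower and upper bounds, and Section 5 applies them to examples. Proofs are in the appendix.

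## 2 Background

### 2.1 Definitions and Notations

Let $G$ be a simple connected graph on $[n]=\{1,\dots,n\}$, with $n\ge3$ and $m$ unordered edges. Its Laplacian $L$ has eigenvalues $0=\beta_1<\beta_2\le\dots\le\beta_n$. Averaging across a uniformly random edge has expected matrix $W=I-L/(2m)$. The network constant of [1] is the spectral gap $c(G)=\beta_2/(2m)$ of $W$. We set

$$R(G)=1/c(G),\qquad \mathcal G(n,R)=\{G \text{ on } [n]: R(G)\le R\}.$$

Since $\operatorname{tr}L=2m$, we always have $R(G)\ge n-1$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We write $x\lesssim y$ when $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ when also $y\lesssim x$.

### 2.2 Problem Statement

Node $k$ initially holds an observation $X_k$. For a symmetric kernel $H$, let $\mathbf H$ be the matrix with entries $H_{ab}=H(X_a,X_b)$, and put

$$U=\frac1{n^2}\sum_{a,b=1}^nH_{ab},\qquad \sigma^2=\frac{\|\mathbf H\|^2}{n^2}.$$

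As in [2], the diagonal need not vanish. Our lower bound for general algorithms uses only matrices with zero diagonal.

A *gossip algorithm with memory $M$* obeys the following rules.

- Each node holds at most $M$ observations and may evaluate $H$ on them at any time.
- At each iteration, an independent uniformly random edge is activated. Its endpoints may exchange numbers and evaluate $H$ on the observations they jointly hold. Each then keeps any $M$ or fewer of these observations, copies being allowed.
- The kernel is a black box. Observations are indivisible labelled objects, and evaluations are the only source of information about $\mathbf H$.

The algorithm may be randomized, may use a global clock, and may depend on $G$ and on the horizon $t$. GoSta has $M=2$.

Let $Z_k(t)$ be the estimate of node $k$ after $t$ iterations. The *risk* of the algorithm is the smallest $\rho$ such that

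$$\max_{k}\ \mathbb E\,(Z_k(t)-U)^2\le\rho\,\sigma^2\quad\text{for every symmetric }\mathbf H .$$

The *minimax risk* is the maximum over $G\in\mathcal G(n,R)$ of the infimum of the risk over algorithms. It is the best guarantee expressible in terms of $n$, $R$ and $t$.

## 3 Related Work

Pelckmans and Suykens [4] proposed U2-gossip, which moves two copies of the sample by independent swaps. GoSta [1] moves one copy and averages the estimates. The closest result to ours is [2], which bounds the expected error and variance of GoSta. That paper also contains a lower bound, but for pairwise optimization. Rank statistics are studied by similar methods in [5]. We know of no earlier minimax rate for the problem of Section 2.2.

Taking the worst network with a given spectral gap follows the practice of decentralized optimization [6]. Gopalan et al. [7] study the communication needed to estimate a pairwise expectation between two parties with unrestricted memory.

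Two ingredients of our proofs have well-known sources. The fact that an item entering a small memory creates few new pairs underlies the input/output bounds of Hong and Kung [8] and their application to $N$-body problems [9]. The benefit of giving all observations equal total weight is classical for incomplete $U$-statistics [10]. Vogel et al. [11] combine it with random repartitioning on a fully connected cluster, and our Lemma 5 is a fixed-sample analogue of their variance calculation.

We also use the spectral gap theorem of Caputo, Liggett and Richthammer [12] and, for nearly regular graphs, a hitting-time bound of Oliveira and Peres [13].

## 4 The Minimax Rate

For $n\le R\le n^3$, the rate (1) can be written as

$$\psi(n,R,t)=\frac1{nt}\max\Big\{\sqrt{nR},\ \min\big\{R,(nR/t)^2\big\}\Big\}. \tag{2}$$

We first give one network for each term of the maximum (Section 4.1), and then the matching algorithms (Section 4.2).

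### 4.1 Lower Bound

Fix an absolute constant $\kappa\ge1$ such that, for every $N$, some connected graph on $N$ nodes has maximum degree at most $\kappa$ and satisfies

$$\sum_i(f_i-\bar f)^2\le\kappa\sum_{\text{edges }ij}(f_i-f_j)^2\qquad\text{for all }f\in\mathbb R^N, \tag{3}$$

where $\bar f$ is the mean of $f$. These are bounded-degree expanders; see [14].

The network $G_1(d)$ partitions the nodes into cliques of sizes between $d$ and $2d$. One node of each clique is its *port*, and the ports are joined by an expander. Only a fraction $O(1/d^2)$ of the activations link two cliques, and for fixed $M$ each of them creates $O(d)$ new pairs.

The network $G_2(K,\nu)$ joins a clique on $K$ nodes to an expander on the other $n-K$ nodes by a matching of $\nu$ edges. When $K^2\gg n$, the clique takes almost all activations. These are of little use until most observations have had time to visit it.

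**Theorem 1.** *There are absolute constants $C,\eta>0$ with the following property. If $R\ge Cn$ and $R\le t\le\eta\,n^{3/2}R^{1/2}/M^2$, then on some $G\in\mathcal G(n,R)$ every gossip algorithm with memory $M$ has risk at least*

$$\eta\,M^{-4}\,\psi(n,R,t).$$

*This holds even if every evaluation is immediately revealed to all nodes.*

*Proof.* See Appendix B. ∎

**Remark 1.** For the worst-case mean squared error over kernels with $|H|\le1$, the same bound holds after division by $\log n$ (Appendix B).

### 4.2 Upper Bound

A *lazy swap* exchanges the items at the ends of the active edge with probability $1/2$. Let $T_0=\lceil20R\log n\rceil$. All our algorithms have the following form.

> **Algorithm 1.** Shuffle, evaluate and average.
>
> 1. Perform $q$ independent *sweeps*. In each sweep:
>    - (a) Every node $k$ creates a *packet* $(Y_k,Y'_k)=(X_k,X_k)$.
>    - (b) Run $T_0$ lazy swaps on first components, then $T_0$ on second components. From now on, "packet $a$" means the packet held by node $a$ at this moment.
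>    - (c) Run a *design*. This evaluates $H$ on the first component of packet $a$ and the second component of packet $b$, with total weight $w_{ab}\ge0$. Each node sums the weighted values it computes.
> 2. Every node sets $Z_k$ to $n/q$ times its sum over all sweeps.
> 3. Run $T_0$ iterations of pairwise averaging on the $Z_k$.

A good design has small $\|w\|$ and row and column sums close to $1/n$ (Lemma 5). The difficulty is to achieve both with constant memory, since a node of high degree cannot keep one observation waiting for each neighbor. We use three designs, specified fully in Appendix C.

- The *diffusion design* continues to swap the two components independently, as in U2-gossip.
- The *tree design* cuts a spanning tree into small subtrees attached to hubs. Observations are streamed out of one subtree and broadcast in another, chosen by the order in which the subtrees contact their hub.
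- The *core design* selects a dense bipartite subgraph. Each packet is used once, on its first visit to the larger side. Each node of the smaller side pairs up the packets that contact it consecutively.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G\in\mathcal G(n,R)$ have $m$ edges and let $t\ge CR\log n$. Up to a constant factor and an additive $n^{-10}$, each of the following risks is achievable with $M=7$:*

1. *$\tau(G)/(nt)$, where $\tau(G)=\frac{2m}{n}\sum_{k\ge2}\beta_k^{-1}\le R$;*
2. *$m\log^3n/(nt)+\log n/n^2$;*
3. *$\max\{1,R/m\}\log^4n/t$, provided that $t\ge CnR\log^{5/2}n/\sqrt m$.*

*Consequently, if $R\ge n$ and $t\le n^{3/2}R^{1/2}$, a risk $\lesssim\psi(n,R,t)\log^8n$ is achievable.*

*Proof.* See Appendix C. ∎

Theorems 1 and 2 determine the minimax risk up to logarithmic factors for every $M$ between $7$ and a fixed power of $\log n$. They also explain the shape of (2). The tree design is good when there are few edges, and the core design when there are many. Their bounds cross at $m=\sqrt{nR}$. However, the core design has time to process every packet only when $m$ exceeds roughly $(nR/t)^2$, and this produces the $t^{-3}$ regime.

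The first two regimes disappear when the degrees are comparable.

**Corollary 1.** *Fix $M\ge3$ and $\gamma\ge\kappa+2$, and let $(n,R,t)$ satisfy the conditions of both theorems. Over graphs in $\mathcal G(n,R)$ whose degrees satisfy $d_{\max}\le\gamma d_{\min}$, the minimax risk is of order $\sqrt{R/n}\,/t$, with constants depending only on $M$ and $\gamma$. The diffusion design attains it.*

**Comparison to GoSta.** The bias of synchronous GoSta already prevents any analysis of that algorithm from giving these rates.

**Proposition 1.** *On every $G$ and for every $t\ge R(G)$, GoSta-sync has risk at least $R(G)^2/(25t^2)$.*

*Proof.* See Appendix D. ∎

For $R(G)\asymp R$, this exceeds $\psi$ by a factor of order $nR/t$, $t/n$ and $n^{1/2}R^{3/2}/t$ in the three regimes respectively. Corollary 1 also sheds light on the comparison with U2-gossip in [1]. Once it is given a burn-in and a final averaging phase, the two-copy scheme is minimax optimal on nearly regular graphs.

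**Remark 2.** Algorithm 1 uses a constant number of numerical registers per node and sends at most two observations in each direction per activation. The diffusion design needs only $n$, $R$ and $t$. The other two designs also use read-only labels on nodes and edges, computed beforehand from $G$ and $t$. This preprocessing involves no data and is not counted in $t$. Theorem 1 allows it as well.

## 5 Examples

The worst network in Theorem 1 may depend on $t$. The proofs also give sharp results on fixed networks, which we state for constant $M\ge7$.

- *Cliques joined by an expander.* On $G_1(d)$, the optimal risk is of order $d/t$ for $Cnd^2\log n\le t\le\eta n^2d$. This follows from Lemma 3 and the proof of Corollary 1.
- *An expander with an attached clique.* Take $G_2(K,K)$ with $\sqrt n\le K\le n/4$, so that $m\asymp K^2$ and $R(G)\lesssim K^2$. By Lemma 4 and part 1 of Theorem 2, the optimal risk is of order $K^2/(nt)$ for $CK^2\log n\le t\le\eta nK$. By part 3, it is $O(\log^4n/t)$ at $t=CnK\log^{5/2}n$. Up to logarithms, the optimal risk therefore falls by a factor $K^2/n$ while the time grows by only a polylogarithmic factor.

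Table 1 illustrates the three regimes.

| $t$ | $n^{13/8}$ | $n^{14/8}$ | $n^{15/8}$ | $n^{2}$ |
|---|---|---|---|---|
| Minimax risk | $n^{-9/8}$ | $n^{-10/8}$ | $n^{-13/8}$ | $n^{-14/8}$ |
| GoSta-sync, at least | $n^{-2/8}$ | $n^{-4/8}$ | $n^{-6/8}$ | $n^{-1}$ |

*Table 1: Risks for inverse gap $R=n^{3/2}$, omitting constants and logarithms.*

## 6 Conclusion

We have determined the minimax error of bounded-memory gossip estimation of $U$-statistics up to logarithmic factors, and up to constants on nearly regular graphs. The exact logarithmic factors, the sharp dependence on $M$ and the range $t<R$ remain open. It would also be useful to attain the rate on irregular graphs without preprocessing or a global clock.

# Appendix

## A Preliminary Results

**Lemma 1.** *Let $G\in\mathcal G(n,R)$.*

*(a) Place distinct items on the nodes and perform $T_0$ lazy swaps. For any two distinct nodes, the law of the ordered pair of items they hold is within $n^{-18}$ of uniform in $\ell_1$ distance.*

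*(b) After $T_0$ iterations of pairwise averaging started from $z$, the resulting vector $z'$ satisfies $\mathbb E\|z'-\bar z\mathbf 1\|^2\le n^{-20}\|z\|^2$.*

*Proof.* By [12, Theorem 1.1], the continuous-time process that swaps the items on each edge at rate one has spectral gap $\beta_2$. The lazy swap chain is therefore symmetric, with nontrivial eigenvalues in $[0,1-1/R]$. The same holds for the positions of two given items, whose chain is a factor of it. Each $T_0$-step transition probability of this factor is thus within $e^{-T_0/R}\le n^{-20}$ of $1/(n(n-1))$. Summing over pairs of items gives (a).

Each averaging step is an orthogonal projection that fixes $\mathbf 1$ and has mean $W$. It multiplies the expected squared distance to $\bar z\mathbf 1$ by at most $1-1/R$, which gives (b), as in [3]. ∎

## B Proof of Theorem 1

### B.1 From few evaluations to large risk

Let $D_a$ be the number of $b\ne a$ for which $H_{ab}$ has been evaluated by time $t$. Every such pair has been jointly held by the endpoints of some active edge. The *transcript* consists of the activated edges, the algorithm's random bits and all evaluated values.

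**Lemma 2.** *Let $\Lambda\subseteq[n]$ be determined by the transcript, and let $n\le S\le n^2/8$. Suppose that for every $\mathbf H$, with probability at least $1/2$,*

$$|\Lambda|\ge n/2\qquad\text{and}\qquad\sum_{a\in\Lambda}D_a\le S. \tag{4}$$

*Then the risk is at least $1/(288S)$.*

*Proof.* Let $\theta=((g_a)_a,(\xi_{ab})_{a<b})$ be a standard Gaussian vector. Put $H_{aa}=0$ and $H_{ab}=H_{ba}=g_a+g_b+\xi_{ab}$ for $a<b$. Then $\mathbb E\sigma^2\le3$, and $U$ is the linear functional

$$U(\theta)=\frac2{n^2}\Big((n-1)\sum_ag_a+\sum_{a<b}\xi_{ab}\Big).$$

Fix the edges and the random bits. The algorithm reads linear functionals of $\theta$, each chosen from the previous answers. Let $\mathcal N$ be the common null space of the functionals read. By induction on their number, the projection of $\theta$ on $\mathcal N$ is, given the transcript, standard Gaussian on $\mathcal N$, and the orthogonal component is known. Hence

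$$\operatorname{Var}(U\mid\text{transcript})\ge U(y)^2/\|y\|^2\qquad\text{for all nonzero }y\in\mathcal N.$$

Give $y$ the coordinates $y_a=\mathbb 1_{\{a\in\Lambda\}}$, $y_{ab}=-(y_a+y_b)$ for evaluated pairs, and $y_{ab}=0$ otherwise. Then $y\in\mathcal N$. On the event (4), we have $\|y\|^2\le n+2S\le3S$ and

$$U(y)=\frac2{n^2}\Big((n-1)|\Lambda|-\sum_{a\in\Lambda}D_a\Big)\ge\frac{n-1}{n}-\frac14\ge\frac14.$$

Every function $Z$ of the transcript therefore satisfies $\mathbb E(Z-U)^2\ge1/(96S)$. An algorithm with risk $\rho$ satisfies $\mathbb E(Z-U)^2\le3\rho$, and the claim follows. ∎

To obtain Remark 1, let $\lambda=C\sqrt{\log n}$, with $C$ large enough that $\max|H_{ab}|\le\lambda$ with probability at least $1-n^{-20}$. Take an algorithm with mean squared error at most $\rho$ on kernels bounded by one. Apply it to $\mathbf H/\lambda$, clip its evaluations and its output to $[-1,1]$, and multiply the output by $\lambda$. By Cauchy–Schwarz on the exceptional event, its error under the Gaussian law is at most $\lambda^2\rho+O(n^{-9})$. As $S\le n^2$, this gives $\rho\gtrsim1/(S\log n)$ for large $n$.

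### B.2 The two networks

Write $\mathcal E(f)=\sum_{\text{edges }ij}(f_i-f_j)^2$. If for every $f$ there is a number $u$ with $\sum_i(f_i-u)^2\le P\,\mathcal E(f)$, then $R(G)\le2mP$.

**Lemma 3.** *Let $3\le d\le n$. Then $R(G_1(d))\le16\kappa^2nd^2$. If $nd^2\le t\le n^2d/(400\kappa M^2)$, every algorithm on $G_1(d)$ has risk $\gtrsim d/(M^2t)$.*

*Proof.* We have $nd/3\le m\le2\kappa nd$. Let $u$ be the mean of $f$ over the ports. For a node $i$ with port $j$,

$$(f_i-u)^2\le2(f_i-f_j)^2+2(f_j-u)^2 .$$

Summing and using (3) gives $P=4\kappa d$, and hence the bound on $R(G_1(d))$.

There are at most $\kappa n/(2d)$ expander edges. By Markov's inequality, with probability at least $1/2$ they are activated at most $3\kappa t/d^2$ times in total.

Call a pair of observations *available* once they have been held simultaneously in one clique, or jointly by the endpoints of an active edge. Only available pairs can be evaluated, and initially there are at most $nd$ of them. An activation inside a clique creates none. An activation of an expander edge creates at most $2M\cdot4dM$, since one member of a new pair is at an endpoint and the other is in one of the two cliques. With probability at least $1/2$, therefore,

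$$\sum_aD_a\le2nd+48\kappa M^2t/d\le S:=50\kappa M^2t/d.$$

The conditions on $t$ give $n\le S\le n^2/8$. Apply Lemma 2 with $\Lambda=[n]$. ∎

**Lemma 4.** *Let $\sqrt n\le K\le n/4$ and $1\le\nu\le K$. Then $R(G_2(K,\nu))\le16\kappa^2K^3/\nu$. If*

$$K^2\le t\le\min\Big\{\frac{nK^2}{64M\nu},\ \frac{nK^2}{128\kappa M^2}\Big\},$$

*every algorithm on $G_2(K,\nu)$ has risk $\gtrsim K^2/(M^2nt)$.*

*Proof.* We have $K^2/2\le m\le2\kappa K^2$. Let $u$ and $u'$ be the means of $f$ on the expander and on the clique. Both parts satisfy (3). For each matching edge $ij$, with $i$ in the clique, write $u'-u=(u'-f_i)+(f_i-f_j)+(f_j-u)$. Squaring and summing gives $\nu(u'-u)^2\le3\kappa\,\mathcal E(f)$. Thus

$$\sum_i(f_i-u)^2\le\kappa\,\mathcal E(f)+K(u'-u)^2\le4\kappa\frac K\nu\,\mathcal E(f),$$

which proves the first claim.

By Markov's inequality, with probability at least $1/2$ the matching edges are activated at most $8t\nu/K^2$ times and the expander edges at most $4\kappa nt/K^2$ times. Work on this event.

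Let $\Lambda$ consist of the observations that start outside the clique and are never held by an endpoint of an active matching edge. Then $|\Lambda|\ge n-K-16Mt\nu/K^2\ge n/2$. Members of $\Lambda$ never enter the clique, so they meet other observations only across expander edges. Hence

$$\sum_{a\in\Lambda}D_a\le S:=(2M)^2\cdot4\kappa nt/K^2 .$$

Again $n\le S\le n^2/8$, and Lemma 2 applies. ∎

### B.3 Choice of parameters

The hypotheses of Theorem 1 imply $R\le n^3$. Take $d=\lfloor\sqrt{R/(16\kappa^2n)}\rfloor$. For large $C$ and small $\eta$, Lemma 3 applies. It gives a graph in $\mathcal G(n,R)$ on which

$$\text{risk}\ \gtrsim\ \frac{\sqrt{nR}}{M^2nt}. \tag{5}$$

Now let

$$K=\Big\lfloor\frac1{1088\kappa^2}\min\Big\{\sqrt R,\frac{nR}{Mt}\Big\}\Big\rfloor .$$

If $K^2<\sqrt{nR}$, then $\min\{R,(nR/t)^2\}\lesssim M^2\sqrt{nR}$, and the theorem follows from (2) and (5).

Otherwise $K\ge\sqrt n$ and $K^3\ge(nR)^{3/4}\ge R$. Also $K\le n/4$, because $t\ge R$. Put $\nu=\lceil16\kappa^2K^3/R\rceil$, so that $\nu\le17\kappa^2K^3/R\le K$ and $G_2(K,\nu)\in\mathcal G(n,R)$. The conditions of Lemma 4 hold, since $K^2\le R\le t$ and

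$$\frac{nK^2}{64M\nu}\ge\frac{nR}{1088\kappa^2MK}\ge t,\qquad \frac{nK^2}{128\kappa M^2}\ge\frac{n^{3/2}R^{1/2}}{128\kappa M^2}\ge t.$$

On this graph the risk is $\gtrsim\min\{R,(nR/t)^2\}/(M^4nt)$. By (2), one of the two graphs proves the theorem. ∎

## C Proof of Theorem 2

### C.1 The error of a design

For a nonnegative $n\times n$ matrix $w$, let $w_{a+}$, $w_{+b}$ and $w_{++}$ be its row sums, column sums and total. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, define

$$V(w)=(w_{++}-1)^2+\sum_a\Big(w_{a+}-\frac1n\Big)^2+\sum_b\Big(w_{+b}-\frac1n\Big)^2+\|\Pi w\Pi\|^2 .$$

Note that $\|\Pi w\Pi\|\le\|w\|$.

**Lemma 5.** *Suppose that $w$ depends only on the activations and coins of step (c), and that $w_{++}\le n$. Then Algorithm 1 has risk*

$$\lesssim\ \mathbb EV(w)/q+(\mathbb Ew_{++}-1)^2+n^{-10}.$$

*Proof.* Packet $a$ contains $(X_{\pi(a)},X_{\pi'(a)})$, where the permutations $\pi,\pi'$ and the matrix $w$ are independent. One sweep computes $\widetilde U=\sum_{a,b}w_{ab}H_{\pi(a)\pi'(b)}$.

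Decompose $\mathbf H=U\mathbf 1\mathbf 1^\top+g\mathbf 1^\top+\mathbf 1g^\top+\mathbf H^\circ$, where $g\perp\mathbf 1$ and $\mathbf H^\circ=\Pi\mathbf H\Pi$. Then $\sigma^2=U^2+2\|g\|^2/n+\|\mathbf H^\circ\|^2/n^2$. If $P,P'$ are the permutation matrices of $\pi,\pi'$,

$$\widetilde U-U=(w_{++}-1)U+\sum_a\Big(w_{a+}-\frac1n\Big)g_{\pi(a)}+\sum_b\Big(w_{+b}-\frac1n\Big)g_{\pi'(b)}+\langle\Pi w\Pi,\,P\mathbf H^\circ P'^\top\rangle .$$

Fix $w$ and suppose first that the permutations are uniform. The last three terms are centered, and the last remains centered given either permutation. The four terms are thus orthogonal. For $y,y'\perp\mathbf 1$, symmetry and a trace computation give

$$\mathbb E[Py(Py')^\top]=\frac{\langle y,y'\rangle}{n-1}\Pi .$$

So the second term has second moment at most $\frac{\|g\|^2}{n-1}\sum_a(w_{a+}-1/n)^2$, and likewise for the third. Applying the identity to $P$ and $P'$ in a singular value expansion of $\mathbf H^\circ$ shows that the fourth has second moment $\|\Pi w\Pi\|^2\|\mathbf H^\circ\|^2/(n-1)^2$. Therefore

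$$\mathbb E\widetilde U=w_{++}U,\qquad\mathbb E(\widetilde U-U)^2\le4\sigma^2V(w).$$

For the actual permutations, expand the square. Each product involves at most two values of each permutation and is bounded by $n^2\sigma^2$. The coefficients have total absolute value at most $(n+1)^2$. By Lemma 1(a), the second moment changes by $O(n^{-14})\sigma^2$. In the same way the mean changes by $O(n^{-16})\sigma$.

The average of $q$ independent sweeps thus has mean squared error within the stated bound times $\sigma^2$. This average is the mean of the vector entering step 3, and that vector has norm at most $n^3\sigma$. Lemma 1(b) completes the proof. ∎

### C.2 The diffusion design

Take $q=1$ and $T=\lfloor(t-3T_0)/2\rfloor\asymp t$. Repeat the following $T$ times: perform one lazy swap on first components and one on second components, then let every node evaluate its current pair with weight $1/(nT)$.

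Then $w=(nT)^{-1}\sum_{s=1}^TQ_s$, where $Q_s$ is the permutation matrix of the pairing at repetition $s$. All row and column sums equal $1/n$.

The inner product $\langle Q_s,Q_{s+j}\rangle$ counts the pairs that are together at both times. The two members of a pair move independently with transition matrix $W$, so its expectation is $\operatorname{tr}W^{2j}$. Writing $\lambda_k=1-\beta_k/(2m)$, which lies in $[0,1)$ for $k\ge2$, we get

$$\mathbb EV(w)=\frac1{(nT)^2}\sum_{s,s'}\big(\operatorname{tr}W^{2|s-s'|}-1\big)\le\frac2{n^2T}\sum_{k\ge2}\frac1{1-\lambda_k^2}\le\frac{2\tau(G)}{nT}.$$

Lemma 5 proves part 1, with $M=3$.

### C.3 The tree design

**Decomposition.** Let $s\le n$ be a power of two, and root a spanning tree of $G$. While some node has more than $s$ nodes in its remaining subtree, declare a deepest such node a *hub* and delete that subtree. Finally make the root a hub, if it is not one already. The set $B$ of hubs has $|B|\le2n/s$.

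Removing $B$ from the original tree leaves components of size at most $s$, called *bags*. The top node of each bag is a child of a hub. Number the nodes within each bag. A bag has *class* $i$ if its size lies in $(2^{i-1},2^i]$, where $0\le i\le\log_2s$.

**Evaluations.** Each hub evaluates its own packet with weight $1/n$. The classes are then processed one at a time.

For class $i$, let $r=s/2^i$. There are $s$ rounds, which run $r$ times through the ranks $k=1,\dots,2^i$. In a round of rank $k$:

1. Each class-$i$ bag with at least $k$ nodes offers to its hub a copy of the first component at its $k$th node.
2. At each hub, the offering bags are placed in a uniformly random cyclic order, independently of other rounds. Each receives the offer of its predecessor. A lone bag receives its own offer.
3. A receiving bag $Q$ evaluates the received observation against the second component at each of its nodes, with weight $1/(nr|Q|)$.

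Each first component is offered $r$ times, and each bag $Q$ receives $r|Q|$ offers. All row and column sums are therefore $1/n$.

**Implementation.** A *slot* consists of $\lceil16m\log n\rceil$ iterations and is *good* if it activates every edge. A *step* consists of two slots, and each class takes $3s$ steps. Measure depth from the top of the bag.

The offer for round $j$ climbs one edge per step, timed to be at depth $d$ at the end of step $j+s-1-d$. It is exchanged at the hub during step $j+s$. The received observation is copied downward and reaches depth $d$ at the end of step $j+s+d$. At the end of a step, each node thus holds at most one ascending and one descending observation. During a step it holds at most two of each. With its packet and its original observation, this makes seven.

The exchange at a hub works as follows. In the first slot, when the edge to an offering bag is first activated, the bag leaves its offer and takes the one the hub was holding. The first bag to arrive takes nothing, and collects the last offer during the second slot.

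There are at most $6n^2$ slots, so all are good except with probability $O(n^{-12})$. Given this event, symmetry among the edges makes the orders of first activations uniform and independent across slots. The rounds then have exactly the law described above. If some slot is not good, evaluations with a missing observation are skipped. In that case $w_{++}\le1$ and $V(w)\lesssim1$.

**Error.** Condition on all slots being good. Consider a first component $a$ in a class-$i$ bag. In each of its $r$ rounds, the same number $\Delta_a$ of bags make an offer at its hub. Any given bag receives $a$ with probability at most $2/\Delta_a$. If bag $Q$ receives it $N_Q$ times, independence gives $\mathbb E\sum_QN_Q^2\le r+2r^2/\Delta_a$. Hence

$$\mathbb E\sum_bw_{ab}^2=\mathbb E\sum_Q\frac{N_Q^2}{n^2r^2|Q|}\le\frac1{n^2}\Big(\frac2s+\frac{2^{2-i}}{\Delta_a}\Big).$$

For a fixed hub, class and rank, the numbers $1/\Delta_a$ sum to at most one. Class $i$ has $2^i$ ranks. Adding the hubs' own terms, we obtain

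$$\mathbb E\|w\|^2\le\frac1{n^2}\Big(\frac{2n}s+4|B|(1+\log_2s)+|B|\Big)\lesssim\frac{\log n}{ns}.$$

The design lasts $O(sm\log^2n)$ iterations. Take $q=1$ and the largest power of two $s\le n$ for which it lasts at most $t/2$. Then $s\gtrsim\min\{n,\,t/(m\log^2n)\}$, and Lemma 5 proves part 2. If even $s=1$ takes too long, then $t\lesssim m\log n$. In that case $R\lesssim m$, and part 2 follows from part 1.

### C.4 The core design

**Lemma 6.** *There are disjoint node sets $A,B$ and an integer $\delta\ge1$ such that $|B|\le|A|$, every node of $A$ has at least $\delta$ neighbors in $B$, and*

$$|A|^2\ge\delta|A|\ge\frac{m}{4(1+\log n)}.$$

*Proof.* Take a spanning bipartite subgraph with at least $m/2$ edges, and repeatedly delete a node of minimum degree. Let $\delta_j$ be the minimum degree when $j$ nodes remain. Since $\sum_j\delta_j\ge m/2$, some $j$ satisfies $j\delta_j\ge m/(2(1+\log n))$. Let $A$ and $B$ be the larger and smaller sides at that moment, and put $\delta=\delta_j$. Then $|A|\ge j/2$ and $\delta\le|B|\le|A|$. ∎

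**Evaluations.** Each node of $A$ designates exactly $\delta$ of its edges to $B$. Let $\ell=\lceil R\rceil$. A given edge is activated within $\ell$ iterations with probability

$$p=1-(1-1/m)^\ell\ge\tfrac12\min\{1,\ell/m\}. \tag{6}$$

All packets start *unused*. The design has $J=\lceil20(n/|A|)\log n\rceil$ epochs, each as follows.

1. Perform $T_0$ lazy swaps of whole packets, each carrying its used or unused flag.
2. Keep the packets still for a *window* of $\ell$ iterations. An unused packet at a node of $A$ *calls* $h\in B$ when a designated edge from that node to $h$ is first activated in the window.
3. Each $h\in B$ evaluates the first component of each caller against the second component of its next caller. At the end of the window it closes the cycle, pairing its last caller with its first. Every evaluation has weight $1/(n\delta p)$.
4. All packets at nodes of $A$ are marked used.

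For item 3, a node stores only the second component of its first caller and the first component of its latest caller. So $M=5$ suffices.

**Row and column sums.** Let $x_a\le\delta$ be the number of calls made by packet $a$. Because the cycles are closed,

$$w_{a+}=w_{+a}=x_a/(n\delta p).$$

In particular $w_{++}\le1/p\le n$, by (6) and $R\ge n-1$.

Let $I_a$ indicate that packet $a$ is eventually used. By Lemma 1(a), each epoch places it in $A$ with conditional probability at least $|A|/(2n)$. Hence $\mathbb P(I_a=0)\le n^{-10}$.

Put $e_a=x_a-\delta pI_a$ and fix a set $F$ of packets. Given the past, one window contributes to $\sum_{a\in F}e_a$ a sum of centered activation indicators of distinct edges. These indicators are pairwise negatively correlated, since $(1-2/m)^\ell\le(1-1/m)^{2\ell}$. The contribution therefore has conditional mean zero. Its conditional variance is at most $\delta p$ times the number of packets of $F$ first used in that window. Each packet is first used at most once, so

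$$\mathbb E\sum_{a\in F}e_a=0,\qquad\mathbb E\Big(\sum_{a\in F}e_a\Big)^2\le\delta p|F|.$$

Now $w_{a+}-1/n=e_a/(n\delta p)-(1-I_a)/n$. Take $F$ to be each singleton and then the full set. It follows that the first three terms of $V(w)$ have expectation $\lesssim1/(n\delta p)$, and that $|\mathbb Ew_{++}-1|\le n^{-10}$.

**Repeated pairs.** Let $N_{ab}=n\delta p\,w_{ab}$, the number of nodes of $B$ at which $b$ is the cyclic successor of $a$. Then $\sum_bN_{ab}^2$ equals $x_a$ plus the number of ordered pairs $h\ne h'$ at which $a$ has the same successor. We bound the number of these coincidences in one window, conditionally on the past.

Given the set of edges activated in the window, the order of their first activations is uniform. Different nodes of $B$ have disjoint sets of designated edges, so their cyclic orders are independent and uniform. If $h$ has $\Delta_h$ callers, the successor of $a$ at $h$ takes any given value with probability at most $2/\Delta_h$. The expected number of coincidences is thus at most

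$$\mathbb E\sum_{h\in B:\,\Delta_h\ge1}\ \frac2{\Delta_h}\sum_{a\text{ calls }h}(x_a-1). \tag{7}$$

This is zero if $\delta=1$. Otherwise $m\ge\delta|A|\ge2|A|$. For a fixed $h$, condition on the activation times of each of its designated edges, of which there are at most $|A|$. This determines its callers. The remaining iterations of the window are uniform over at least $m/2$ edges. Each other edge is then activated with probability at most $\min\{1,2\ell/m\}\le4p$. So each caller has conditional expectation of $x_a-1$ at most $4\delta p$, and (7) is at most $8\delta p|B|$.

Summing over the windows and using $|B|\le|A|$,

$$\mathbb E\|w\|^2\le\frac{n\delta p+8\delta p|A|J}{(n\delta p)^2}\lesssim\frac{\log n}{n\delta p}.$$

**Number of sweeps.** A sweep lasts $O(nR\log^2n/|A|)$ iterations, which is $O(nR\log^{5/2}n/\sqrt m)$ by Lemma 6. Under the condition of part 3, at least one sweep fits in $t/2$ iterations. We can therefore take $q\gtrsim t|A|/(nR\log^2n)$. Lemmas 5 and 6 and inequality (6) give a risk, up to an additive $O(n^{-10})$,

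$$\lesssim\ \frac{R\log^3n}{\delta|A|\,p\,t}\ \lesssim\ \frac{R\log^4n}{mp\,t}\ \lesssim\ \frac{\max\{1,R/m\}\log^4n}{t}.$$

This proves part 3.

### C.5 Combining the designs

Let $m_0=\max\{\sqrt{nR},(nR/t)^2\}$. Since $R\ge n$, we have $\psi=\min\{R,m_0\}/(nt)$. The condition $t\le n^{3/2}R^{1/2}$ gives $\psi\ge n^{-2}$, so all additive terms can be absorbed.

Part 1 gives risk $\lesssim R/(nt)$. If $m\le C^2m_0\log^5n$, part 2 gives risk $\lesssim m_0\log^8n/(nt)$. Otherwise the condition of part 3 holds and $\max\{1,R/m\}\le\sqrt{R/n}\le m_0/n$, so part 3 gives risk $\lesssim m_0\log^4n/(nt)$. Taking the best design completes the proof of Theorem 2. ∎

### C.6 Proof of Corollary 1

The degree ratio of $G_1(d)$ is at most $\kappa+2$, so (5) gives the lower bound.

For the upper bound, recall that the commute time of simple random walk between $i$ and $j$ is $2m$ times their effective resistance [15]. That resistance equals $(e_i-e_j)^\top L^+(e_i-e_j)$, where $L^+$ is the pseudoinverse of $L$ and $e_i$ is the $i$th basis vector. Summing over pairs shows that $\tau(G)$ is the mean hitting time between two independent uniform nodes.

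By [13, Theorem 1], expected hitting times of the lazy random walk, and hence of the simple walk, are at most $20\,(d_{\rm avg}/d_{\min})\,n\sqrt{t_{\rm rel}+1}$. Here $t_{\rm rel}$ is the relaxation time of the lazy walk, which satisfies $t_{\rm rel}\le2d_{\max}/\beta_2\le2\gamma R/n$. Thus $\tau(G)\lesssim\gamma^{3/2}\sqrt{nR}$, and Section C.2 gives the result. ∎

## D Proof of Proposition 1

At iteration $s$, GoSta-sync replaces every $Z_k$ by $\frac{s-1}sZ_k+\frac1sH(X_k,Y_k)$, where the auxiliary observation $Y_k$ is initially $X_k$. The endpoints of the active edge then average their estimates and swap their auxiliary observations.

Let $c=c(G)\le1/2$, let $L\phi=\beta_2\phi$ with $\phi\ne0$, and take $H_{ab}=(\phi_a+\phi_b)/2$. Then $U=0$ and $\sigma^2\le\|\phi\|_\infty^2/2$.

A swap has expected matrix $I-L/m$. The vector of evaluations at iteration $s$ therefore has mean $\frac12(1+(1-2c)^{s-1})\phi$. It is independent of the edges drawn at iterations $s,\dots,t$. Hence $\mathbb E\mathbf Z(t)=\alpha\phi$, where for $t\ge1/c$,

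$$\alpha=\frac1{2t}\sum_{s=1}^t(1-c)^{t-s+1}\big(1+(1-2c)^{s-1}\big)\ge\frac{(1-c)(1-e^{-1})}{2ct}\ge\frac1{7ct}.$$

At a node maximizing $|\phi_k|$, the mean squared error is at least $2\alpha^2\sigma^2\ge\sigma^2/(25c^2t^2)$. ∎
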